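# A Fistful of Ciphertexts: Refuting the Dream XOR Lemma from Discrete Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao's XOR Lemma makes the advantage of predicting a bit negligible, but its proofs do not say how small. The *dream version*, formulated by Goldreich, Nisan and Wigderson in 1995, asserts that the advantage decays exponentially until it reaches a fixed negligible function. Earlier counterexamples need ideal obfuscation, or differing-inputs obfuscation together with a nonstandard hash assumption. We give a counterexample from the discrete logarithm problem alone. If discrete logarithms in some fixed sequence of groups need superpolynomial circuits, the dream version fails with floor $2^{-n^\gamma}$ for every $\gamma>0$. If they need exponential circuits, as is believed for elliptic curves, it fails for *every* negligible floor. Our construction resembles the encrypted learning task of Głuch, Turan, Nagarajan and Pokutta. Finally, adding sub-exponential indistinguishability obfuscation and DDH, we construct one hard predicate that defeats every polynomial-size substitute for XOR.

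## 1 Introduction

Suppose that circuits of size $s$ have correlation at most $\delta$ with a predicate. Yao's XOR Lemma [Yao82, Lev87, GNW95] bounds the correlation with the XOR of $k$ independent copies by $\delta^k+\varepsilon$, for circuits that are smaller by a factor $\mathrm{poly}(n,k,1/\varepsilon)$. The first term is what independent coin flips would give. The second is an artifact of the known proofs, in the sense that it has no information-theoretic counterpart. Because of it, the lemma says nothing once $\varepsilon$ falls below $1/s$, however large $k$ is.

Goldreich, Nisan and Wigderson [GNW95] asked whether $\varepsilon$ can be a fixed negligible function, such as $2^{-n}$ or $n^{-\log n}$, at only a polynomial cost in size. Badrinarayanan, Ishai, Khurana, Sahai and Wichs [BIKSW22] gave counterexamples under idealized or nonstandard assumptions. To our knowledge, none was known under a standard assumption.

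Our approach has a parallel in adversarial machine learning. Głuch, Turan, Nagarajan and Pokutta [GTNP25] construct a *transferable attack* on a task whose inputs are points on a circle, labeled by a line and presented either in the clear or encrypted. The encryption has two effects. The hidden points can be confined to two short opposite arcs without anyone noticing, and a party can compute the answer under the encryption without learning it. We show that these two effects also obstruct hardness amplification, and we borrow the mixture of clear and encrypted instances for a refinement in Appendix A.

### 1.1 Our Contributions

Our main result is the following.

> *If discrete logarithms are exponentially hard, then for every negligible $\mu$ there is a hard predicate whose $k$-fold XOR can be predicted with advantage above $\mu$ for every polynomial $k$.*

**Folding Attack.** The attacker combines all $k$ instances into one encryption of their XOR and tries to open it by guessing. A correct guess can be recognized, and its probability does not depend on $k$.

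The encryption in [GTNP25] cannot be used for this. Their samples share a random key, whereas the XOR Lemma concerns independent instances. A key fixed once and for all would not help either, since a circuit could store the secret key. We therefore use exponentiation, which is homomorphic and has no key. The short arcs make it homomorphic on the *labels* too.

**Constructions.** (1) Our first predicate is the least significant bit of a moderately short discrete logarithm. Its hardness follows from a worst-case assumption (Theorem 1). (2) Our second predicate uses obfuscation and can be folded through any polynomial-size function of the $k$ bits (Theorem 2).

**Resource Implications.** Under exponential hardness, every XOR Lemma for circuits that applies to all samplable predicates must lose a factor $(1/\varepsilon)^{\Omega(1)}$ in size, whatever its proof technique (Corollary 2).

## 2 Related Work

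### 2.1 Limits of Hardness Amplification

Rudich observed that the dream version fails relative to an oracle (see [GNW95]), and Shaltiel and Viola [SV10] proved lower bounds for black-box reductions. These results restrict proofs and leave the statement itself open. Blanc, Hayderi, Koch and Tan [BHKT24] showed that the size loss in the hardcore theorem, one route to the XOR Lemma, is necessary.

Dodis, Jain, Moran and Wichs [DJMW12] gave counterexamples to amplification beyond negligible for *direct products*. They treat signatures under standard assumptions, and one-way functions under a new assumption called extended second-preimage resistance (ESPR). The strategy of making many copies depend on one short secret, and then guessing it, is theirs.

The closest work is [BIKSW22], which carries that strategy over to XOR. One of its constructions uses ideal obfuscation. The other uses public-coin differing-inputs obfuscation and ESPR. Theorem 1 needs none of these.

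### 2.2 Short Exponents

The bit security of discrete logarithms goes back to Blum and Micali [BM84]. The pseudorandomness of short exponents is also known [Gen00, KK04]. We prove the quantitative form that we need, using the Fourier viewpoint of Akavia, Goldwasser and Safra [AGS03] and Kitaev's method for recovering a phase [Kit95]. What is new here is the application to amplification.

### 2.3 Computing Under Independent Keys

The evaluation procedure behind Theorem 2 follows the spooky encryption of Dodis, Halevi, Rothblum and Wichs [DHRW16], which runs the protocol of [GMW87] on encrypted shares. We also use probabilistic obfuscation and chains of lossy keys from [CLTV15], the oblivious transfer of [NP01, AIR01], and subset-sum encryption in the style of [Reg05]. Our addition converts the output shares into a single group element whose opening is short.

## 3 Modeling

### 3.1 Prediction

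**Definition 1** (*Task*). A task $\mathbb T$ is a sequence of distributions $\mathbb T_n$ on pairs $(x,b)$, samplable by circuits of size $\mathrm{poly}(n)$, in which the instance $x$ determines the bit $b$. The *correlation* of a circuit $A$ with $\mathbb T_n$ is $|2\Pr[A(x)=b]-1|$.

A *combiner* is a function $C:\{0,1\}^k\to\{0,1\}$. The task $C\circ\mathbb T$ draws $k$ independent pairs and returns $((x_1,\dots,x_k),C(b_1,\dots,b_k))$.

**Definition 2** (*Dream XOR Lemma with floor $\mu$*). This is the following statement. Let $\delta<1$ be a constant, and suppose that circuits of some superpolynomial size have correlation at most $\delta$ with a task $\mathbb T$. Then for every polynomial $k$, every polynomial-size family has correlation at most $\delta^{k(n)}+\mu(n)$ with $\mathrm{XOR}_{k(n)}\circ\mathbb T_n$, for all large $n$.

The dream version in [GNW95] implies this statement for some negligible $\mu$.

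### 3.2 Groups

A *group family* is a sequence of groups $G_m=\langle g\rangle$ of prime order $p$, with $2^{m-1}<p<2^m$. For some constant $c\ge1$, elements have unique encodings of length at most $m^c$, and multiplication has circuits of size at most $m^c$. Let $\mathrm{DL}(m)$ be the size of the smallest circuit that computes $\log_g$ on *all* of $G_m$.

**Assumption 1.** Some group family has $\mathrm{DL}(m)=m^{\omega(1)}$.

**Assumption 2.** Some group family has $\mathrm{DL}(m)\ge2^{\alpha m}$ for a constant $\alpha>0$ and all large $m$.

The circuit may depend on the group, so both assumptions allow preprocessing. The best known attacks on suitable elliptic curves are generic. Generic algorithms with preprocessing need advice or time $\tilde\Omega(p^{1/3})$ [CK18].

We call $m(n)\le n^{1/c}$ an *admissible scale* if $\mathrm{DL}(m(n))=n^{\omega(1)}$.

## 4 Folding Attacks

**Definition 3** (*Foldable Task*). A task is $\sigma$-*foldable* for a class of combiner families if the first property below holds and every family $C$ in the class has a randomized polynomial-size attacker with the other two.

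1. **Hardness:** Circuits of some superpolynomial size have negligible correlation with the task.
2. **Soundness:** On input $(x_1,\dots,x_k)$, the attacker outputs either $C(b_1,\dots,b_k)$ or $\bot$.
3. **Persistence:** For all large $n$, it outputs a bit with probability at least $\sigma(n)$.

| Property | Role |
|---|---|
| Hardness | Meets the hypothesis of the XOR Lemma for every constant $\delta>0$. |
| Soundness | Keeps wrong guesses from canceling right ones. |
| Persistence | Makes the advantage independent of the number of copies. |

Replacing $\bot$ by a random bit and fixing the best coins gives a circuit with correlation at least $\sigma$.

## 5 Main Result

**Theorem 1** (*Main Theorem*). For every admissible scale $m(n)$, there is a task with $n$-bit instances that is $2^{-m(n)}$-foldable for XORs of polynomially many bits.

*Proof (Sketch).* An instance is $g^{2r+b}$, where $r$ is uniform in $\{0,\dots,B-1\}$. The ratio $p/B$ is superpolynomial, but much smaller than $\mathrm{DL}(m)$.

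View $\mathbb Z_p$ as a circle. With respect to the generator $g^2$, the hidden point is $r+b(p+1)/2$. It lies on one of two short opposite arcs, and the label says which. In [GTNP25] the arcs straddle the decision boundary. Ours are as far from it as possible.

A circuit that noticed the restriction to these arcs would have a large Fourier coefficient, and this would let us compute discrete logarithms. Hardness follows. On the other hand, multiplying instances adds their angles. The arcs are so short that the sum stays near one of the two poles, and the XOR of the labels decides which. The attacker guesses the logarithm of the product and checks it.

Appendix A has the full proof. It also shows that mixing in clear instances forces both terms of the bound $\delta^k+\varepsilon$ at once. ∎

**Corollary 1** (*The Dream XOR Lemma Fails*). Under Assumption 1, the Dream XOR Lemma is false with floor $2^{-n^\gamma}$, for every $\gamma>0$. Under Assumption 2, it is false with every negligible floor.

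*Proof.* Take $\delta=1/2$ and $k=n$. By Theorem 1, it suffices to find an admissible scale with $2^{-m}>2^{-n}+\mu(n)$ for large $n$. In the first case, take $m=\lfloor n^{\gamma'}\rfloor$ with $0<\gamma'<\min(\gamma,1/c)$. In the second, take
$$m=\min\big(\lfloor\log_2(1/\mu(n))\rfloor-1,\ \lfloor\log_2^2n\rfloor\big).$$
Then $m=\omega(\log n)$, so the scale is admissible. Moreover, $2^{-m-1}$ is at least $\mu(n)$ and larger than $2^{-n}$. ∎

**Corollary 2** (*A Polynomial Loss in Size Is Necessary*). Under Assumption 2, the following is false for every $\beta<\alpha/4$ and every polynomial $Q$: if circuits of size $s$ have correlation at most $1/2$ with a predicate on a distribution of $N$-bit instances, then circuits of size $\varepsilon^\beta s/Q(k,N)$ have correlation at most $2^{-k}+\varepsilon$ with its $k$-fold XOR.

The proof is at the end of Appendix A.

## 6 Folding Attacks Against Every Combiner

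The attack above uses the linearity of XOR, so one might hope to repair the lemma with a different combiner. This hope fails once the encrypted task supports arbitrary computation, as it does in [GTNP25].

**Theorem 2** (*No Efficient Combiner Helps*). Assume sub-exponentially secure indistinguishability obfuscation, puncturable PRFs and DDH, as specified in Appendix B. For every admissible scale $m(n)$, there is a single task that is $2^{-m(n)}$-foldable for all polynomial-size combiners.

*Proof (Sketch).* An instance is an obfuscated program that holds a bit and its own keys. It can apply gates to its own ciphertexts and answer an oblivious transfer request under any other key. With $k$ such programs, the attacker evaluates the combiner on encrypted XOR-shares. Each program then exports its share of the output as a short power of $g$, and the attack of Theorem 1 applies. For hardness, we make the exports and then all the keys lossy, after which the program no longer needs its bit. The full proof is in Appendix C. ∎

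Under Assumption 2, the success probability can again exceed any prescribed negligible function.

## Appendix A. Main Theorem

Fix a group family. In this appendix, $\mathrm{poly}(m)$ denotes polynomials that depend only on the family. A lookup table gives $\mathrm{DL}(m)\le2^m\mathrm{poly}(m)$. Write $e(\eta)=\exp(2\pi i\eta)$. For $A:G_m\to\{\pm1\}$ and $\xi\in\mathbb Z_p$, let
$$\hat A(\xi)=\mathbb E_{u\in\mathbb Z_p}\big[A(g^u)\,e(-\xi u/p)\big].$$

**Lemma 1** (*Small Circuits Have Small Fourier Coefficients*). If $A$ has a circuit of size $t\ge1$ and $\xi\ne0$, then
$$|\hat A(\xi)|^2\le\mathrm{poly}(m)\cdot t/\mathrm{DL}(m).$$

*Proof.* Let $\theta=|\hat A(\xi)|$. If $\theta\le2^{-m}$, the lookup table gives the claim. Otherwise we build a circuit for $\log_g$.

**Estimating a phase.** For every $z\in\mathbb Z_p$, a change of variables gives
$$\mathbb E_u\big[A(g^zg^u)\,e(-\xi u/p)\big]=e(\xi z/p)\,\hat A(\xi).\tag{1}$$
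Draw $M=\lceil800(m+2)/\theta^2\rceil$ uniform values $u_i$. By Hoeffding's inequality, the real part of the empirical average deviates from its mean by more than $\theta/20$ with probability at most $2\exp(-m-2)$. The same holds for the imaginary part. A union bound over $z$ yields a fixed choice of the $u_i$ for which every empirical average is within $\theta/10$ of (1).

Hardwire the elements $g^{u_i}$, together with $O(m)$-bit complex numbers $\omega_i$ within $1/10$ of $e(-\xi u_i/p)/\hat A(\xi)$. Then, for all $z$,
$$\Big|\frac1M\sum_i\omega_iA(g^zg^{u_i})-e(\xi z/p)\Big|\le\frac15.$$
The argument of this average is off by at most $\arcsin(1/5)$, which is less than $1/30$ of a turn. After rounding, we have a circuit of size $M(t+\mathrm{poly}(m))$ that maps every $g^z$ to an estimate of $\xi z/p\bmod1$ with error at most $1/16$.

**Recovering the logarithm.** Given $y=g^z$, let $\varphi=\xi z/p$. Apply the circuit to $y^{2^j}$ for $j=0,\dots,m$. This gives a direct estimate of each $2^j\varphi\bmod1$.

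Suppose that $2^{j+1}\varphi\bmod1$ is known to within $\eta\le1/16$. Halving gives two candidates at distance $1/2$ from each other, one of which is within $\eta/2$ of $2^j\varphi$. Since $1/16+\eta/2<1/4$, it is the candidate closer to the direct estimate. Descending from $j=m$, we learn $\varphi\bmod1$ to within $2^{-m}/16<1/(2p)$. This determines $\xi z\bmod p$, and hence $z$.

The whole circuit has size at most $\mathrm{poly}(m)\,t/\theta^2$, and this must be at least $\mathrm{DL}(m)$. ∎

**Definition 4** (*Encrypted Arcs Task*). Let $m$ be large, let $1\le S\le\mathrm{DL}(m)$, and let $\delta\in[0,1)$ be a dyadic rational. Put $K=S^{1/8}$, and let $B$ be the largest power of two with $2BK\le p$. The lookup bound ensures $B\ge1$, and maximality gives $p/B<4K$.

The distribution $\mathbb T(m,S,\delta)$ draws a uniform bit $b$. With probability $\delta$ it sets $r=0$ (a *clear* instance). Otherwise it draws $r$ uniformly from $\{0,\dots,B-1\}$ (an *encrypted* instance). It returns $(g^{2r+b},b)$. Since $2r+b<p$, the instance determines $b$.

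**Theorem 3** (*Main Theorem, quantitative*). There is a constant $c_1$ such that the following hold for all large $m$ and all $S$ with $m^{c_1}\le S\le\mathrm{DL}(m)$.

1. **Undetectability.** For every $A:G_m\to\{\pm1\}$ of size at most $S^{1/4}$ and each $b\in\{0,1\}$,
$$\big|\mathbb E_{0\le r<B}A(g^{2r+b})-\mathbb E_{u\in\mathbb Z_p}A(g^u)\big|\le S^{-1/5}.$$
2. **Hardness.** Circuits of size $S^{1/4}$ have correlation at most $\delta+S^{-1/5}$ with $\mathbb T(m,S,\delta)$.
3. **Folding.** For every $k\le S^{1/8}$, a randomized circuit of size $k\cdot\mathrm{poly}(m)$, given $k$ independent instances, outputs the XOR of their labels with probability at least $\delta^k+(1-\delta^k)2^{-m}$. Otherwise it outputs $\bot$.

*Proof.* **Undetectability.** By Fourier inversion, the difference is at most
$$\sum_{\xi\ne0}|\hat A(\xi)|\cdot\big|\mathbb E_{r}\,e(2\xi r/p)\big|.$$
Summing a geometric series gives $|\mathbb E_r\,e(\eta r)|\le1/(2B\|\eta\|)$, where $\|\eta\|$ is the distance from $\eta$ to the nearest integer. Doubling permutes the nonzero residues, so
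$$\sum_{\xi\ne0}\big|\mathbb E_r\,e(2\xi r/p)\big|\le\frac pB\sum_{j=1}^{(p-1)/2}\frac1j\le\frac pB\ln p\le4Km.$$
Lemma 1 gives $|\hat A(\xi)|\le\mathrm{poly}(m)S^{-3/8}$. The difference is therefore at most $\mathrm{poly}(m)S^{-1/4}$. This is at most $S^{-1/5}$ when $c_1$ is large enough.

**Hardness.** Clear instances contribute at most $\delta$. On encrypted instances the correlation is $\frac12|\mathbb E_rA(g^{2r})-\mathbb E_rA(g^{2r+1})|$, which is at most $S^{-1/5}$ by item 1.

**Folding.** If all instances lie in $\{1,g\}$, read off their labels. This happens with probability at least $\delta^k$. Otherwise compute their product $Y=g^Z$, where
$$Z=\sum_{i=1}^k(2r_i+b_i)<2BK\le p.$$
Thus $Z$ is the only logarithm of $Y$ in $\{0,\dots,p-1\}$, and its parity is $b_1\oplus\dots\oplus b_k$.

Draw a uniform $m$-bit integer $z$. If $z<p$ and $g^z=Y$, output $z\bmod2$. Otherwise output $\bot$. The test passes exactly when $z=Z$, which has probability $2^{-m}$. ∎

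*Proof of Theorem 1.* Take $m=m(n)$, $S=\mathrm{DL}(m)$ and $\delta=0$, and pad the instances with zeros to length $n$. Since $S=n^{\omega(1)}$, Theorem 3 applies for large $n$. The size $S^{1/4}$ is superpolynomial, the correlation $S^{-1/5}$ is negligible, and $S^{1/8}$ eventually exceeds every polynomial $k(n)$. ∎

Any superpolynomial lower bound on $\mathrm{DL}(m(n))$ can serve as $S$. If the groups, their operations, $m(n)$ and $S$ are computable in polynomial time, then the sampler and the attacker are uniform algorithms.

*Proof of Corollary 2.* Apply Theorem 3 with $S=2^{\alpha m}$ and $\delta=0$. Let $s=S^{1/4}$, $k=m+2$ and $\varepsilon=2^{-m-2}$. The hypothesis holds by item 2. Since $N\le m^c$ and $\beta<\alpha/4$, we have $\varepsilon^\beta s/Q(k,N)=2^{\Omega(m)}$. But item 3 gives a circuit of size $\mathrm{poly}(m)$ with correlation at least $2^{-m}>2^{-k}+\varepsilon$. ∎

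## Appendix B. Cryptographic Tools

### B.1 Assumptions

A primitive is *sub-exponentially secure* if, for some constant $c'>0$, every polynomial-size distinguisher has advantage at most $2^{-\kappa^{c'}}$ for all large security parameters $\kappa$. For any polynomial $\lambda$, we can then achieve advantage $2^{-\lambda(n)}$ with $\kappa=\mathrm{poly}(n)$. We assume this level of security for three primitives.

- **Indistinguishability obfuscation.** An efficient algorithm $i\mathcal O$ preserves the function computed by a circuit exactly. Obfuscations of equivalent circuits of the same polynomial size are indistinguishable.
- **Puncturable PRFs.** A key $J$ can be punctured at a point $x$. The punctured key evaluates $F_J$ at all other points. Given the punctured key, $F_J(x)$ is indistinguishable from uniform.
- **DDH.** In some group family $H=\langle h\rangle$ of prime order $q$, with efficiently recognizable elements, $(h^x,h^y,h^{xy})$ is indistinguishable from a uniform triple.

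**Lemma 2** (*Obfuscating Randomized Circuits; a case of [CLTV15]*). Fix polynomials $w(n)$ and $s(n)$. There is an efficient algorithm $\mathcal O$, defined on randomized circuits with $w$ input bits and size at most $s$, with two properties.

1. $\mathcal O(R)$ is a deterministic circuit whose value on each $x$ is a possible output of $R(x)$.
2. If $R_0(x)$ and $R_1(x)$ have statistical distance at most $2^{-w-3n}$ for every $x$, then polynomial-size circuits distinguish $\mathcal O(R_0)$ from $\mathcal O(R_1)$ with advantage $O(2^{-3n})$.

*Proof.* Let $\mathcal O(R)$ obfuscate $x\mapsto R(x;F_{J'}(x))$ for a fresh key $J'$, padded to the largest size used below. Choose both primitives to have advantage at most $2^{-w-3n}$. The first property is immediate.

Hybrid $i$ uses $R_1$ on inputs $x<i$ and $R_0$ on the rest. We pass to hybrid $i+1$ in five steps. Puncture $J'$ at $i$ and hardwire the output there. Replace its coins by uniform ones. Replace $R_0(i)$ by $R_1(i)$. Restore the pseudorandom coins. Remove the puncturing.

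Each step costs at most $2^{-w-3n}$. The first and last hybrids compute the same functions as the two original circuits, so the total is at most $(5\cdot2^w+2)2^{-w-3n}$. ∎

### B.2 Lossy Encryption and Oblivious Transfer

A public key is any triple $pk=(h^x,h^y,h^z)$. It is *proper* if $z=xy$ and *lossy* otherwise. For $a\in\mathbb Z_q$ and uniform $s,t\in\mathbb Z_q$, let
$$\mathrm{Enc}_{pk}(a)=(h^{s+yt},\,h^{xs+zt+a}).$$
This can be computed from $pk$.

Under a lossy key the ciphertext is uniform on $H^2$, because the linear map applied to $(s,t)$ is invertible. Under a proper key, every pair $(U,V)\in H^2$ encrypts a unique $a\in\mathbb Z_q$, defined by $V=U^xh^a$. In that case $\mathrm{Enc}_{pk}(a)$ is uniform among the encryptions of $a$, and multiplying ciphertexts adds plaintexts. Let $\mathrm{Dec}_x(U,V)$ be $1$ if $V=U^xh$ and $0$ otherwise.

For bits $v,r$, a key $pk'$ and a pair $c'\in H^2$, define $\mathrm{Reply}(pk',c';v,r)=(d_0,d_1)$ by
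$$d_i=\big(c'\cdot(1,h^{-i})\big)^{\rho_i}\cdot\mathrm{Enc}_{pk'}(iv\oplus r),$$
where $\rho_0,\rho_1\in\mathbb Z_q$ are independent and uniform.

**Lemma 3** (*Replies; after [NP01, AIR01]*).

1. If $pk'$ is proper and $c'$ encrypts a bit $a$, then $d_a$ always encrypts $av\oplus r$.
2. For every $pk'$ and $c'$, if $r$ is uniform, then the distribution of $(d_0,d_1)$ does not depend on $v$.

*Proof.* If $pk'$ is lossy, the two replies are independent and uniform. Otherwise let $a\in\mathbb Z_q$ be the plaintext of $c'$. Then $d_i$ is a fresh encryption of $\rho_i(a-i)+(iv\oplus r)$, which gives item 1. When $i\ne a$, this plaintext is uniform and independent of $r$ and of the other reply. At most one index has $i=a$, and its plaintext $iv\oplus r$ is a uniform bit. ∎

## Appendix C. Existence of a Task That Folds Under Every Combiner

We now prove Theorem 2.

**Setting of Parameters.** Let $m=m(n)$ and $S=\mathrm{DL}(m)$, and take $K$ and $B$ from Definition 4. Choose $H$ and a puncturable PRF $F$ so that the advantages against them are at most $2^{-3n}$. Let $w=\mathrm{poly}(n)$ be the length of the queries listed below, and put $L=m+2w+10n$.

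Elements of $\mathbb Z_q$ are obtained by reducing long bit strings modulo $q$, with statistical error at most $2^{-w-5n}$. Each query uses a constant number of them, so this error is absorbed in all the bounds below. We instantiate Lemma 2 with a size bound that covers every circuit in the proof.

**The Task.** Draw a uniform bit $b$, a PRF key $J$, and elements $a_t=g^{2r_t}$ for $t\in[L]$, with each $r_t$ uniform in $\{0,\dots,B-1\}$. For each *level* $\ell\in\{0,\dots,2^n-1\}$, set
$$(x_\ell,y_\ell)=F_J(\ell),\qquad pk_\ell=(h^{x_\ell},h^{y_\ell},h^{x_\ell y_\ell}),\qquad\mathrm{Dec}_\ell=\mathrm{Dec}_{x_\ell}.$$
A randomized circuit $R$ answers the following queries, and returns $\bot$ on malformed ones.

- $\mathsf{Key}(\ell)$ returns $pk_\ell$.
- $\mathsf{Init}$ returns $\mathrm{Enc}_{pk_0}(b)$. We count it as a query of level $0$.
- $\mathsf{Gate}(\ell,\tau,c_1,c_2,c_3)$, for $\ell\ge1$ and $\tau:\{0,1\}^3\to\{0,1\}$, computes $v_i=\mathrm{Dec}_{\ell-1}(c_i)$ and returns $\mathrm{Enc}_{pk_\ell}(\tau(v_1,v_2,v_3))$.
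- $\mathsf{Send}(\ell,c,pk',c')$, for $\ell\ge1$, draws a bit $r$ and returns $\mathrm{Enc}_{pk_\ell}(r)$ together with $\mathrm{Reply}(pk',c';\mathrm{Dec}_{\ell-1}(c),r)$.
- $\mathsf{Export}(\ell,c)$ draws $\chi\in\{0,1\}^L$ and returns $g^{\mathrm{Dec}_\ell(c)}\prod_ta_t^{\chi_t}$.

The task outputs $(\mathcal O(R),b)$. Every export has the form $g^z$, where
$$0\le z<2BL\qquad\text{and}\qquad z\equiv\mathrm{Dec}_\ell(c)\pmod2.\tag{2}$$
For large $n$ we have $L\le K$, so $z<p$. Applying this to the output of $\mathsf{Init}$ shows that the instance determines $b$.

**Soundness and Persistence.** Write the combiner $C$ with AND and NOT gates. For every wire it has processed, the attacker keeps $k$ ciphertexts at a common level. The $i$-th encrypts a bit under the key of instance $i$, and these bits XOR to the value of the wire. A $\mathsf{Gate}$ query with a projection $\tau$ raises a ciphertext by one level, so levels can always be aligned.

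For input wire $i$, use $\mathsf{Init}$ on instance $i$. For every other instance use $(1,1)$, which encrypts $0$. For a NOT gate, negate the first share.

For an AND gate, let the two inputs have shares $u_i$ and $v_i$, encrypted at level $\ell$ as $c_i$ and $c_i'$. Let $pk^i_\ell$ be the answer of instance $i$ to $\mathsf{Key}(\ell)$. Do the following for each $(i,j)\in[k]^2$.

1. Query instance $j$ on $\mathsf{Send}(\ell+1,c_j',pk^i_\ell,c_i)$. This returns an encryption of some bit $r_{ij}$ under the key of instance $j$, and replies $d_0,d_1$.
2. Query instance $i$ on $\mathsf{Gate}(\ell+1,\tau,c_i,d_0,d_1)$, where $\tau(a,t_0,t_1)=t_a$. By Lemma 3, this returns an encryption of $u_iv_j\oplus r_{ij}$.

There are now $2k$ new ciphertexts for each instance. The XOR of all their plaintexts is
$$\bigoplus_{i,j}u_iv_j=\Big(\bigoplus_iu_i\Big)\Big(\bigoplus_jv_j\Big).$$
Using $\mathsf{Gate}$ queries to XOR the $2k$ bits of each instance gives the required shares.

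These steps are correct for every choice of the coins of $R$, so they are correct for $\mathcal O(R)$. They use polynomially many queries, and hence fewer than $2^n$ levels when $n$ is large.

Finally, export the $k$ shares of the output wire and multiply the results. By (2), the product is $g^Z$ with $Z\equiv C(b_1,\dots,b_k)\pmod2$ and $0\le Z<2BLk$. For large $n$ we have $Lk\le K$, so $Z<p$. The guessing step of Theorem 3 now outputs the correct bit with probability $2^{-m}$, and $\bot$ otherwise.

**Hardness.** Fix $b$. We show that $\mathcal O(R)$ is indistinguishable from a distribution that does not depend on $b$. Whenever we use Lemma 2, we first condition on the values hardwired in the two circuits. Distinguishers are non-uniform, so for each $n$ a reduction may be given the most favorable conditioning and hybrid index.

*Step 1: making the exports lossy.* Replace $a_1,\dots,a_L$, one at a time, by uniform elements of $G_m$. By undetectability in Theorem 3, this costs at most $LS^{-1/5}$, which is negligible.

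For uniform $a_t$, the maps $\chi\mapsto\prod_ta_t^{\chi_t}$ form a universal hash family. By the leftover hash lemma, the distance of this product from uniform, averaged over the $a_t$, is at most
$$\tfrac12\sqrt{p/2^L}\le\tfrac12\,2^{-w-5n}.$$
By Markov's inequality, the distance is at most $\frac12\,2^{-w-4n}$ except with probability $2^{-n}$. In that case, exports of $0$ and of $1$ are within distance $2^{-w-4n}$ of each other. By Lemma 2, we may therefore replace $\mathrm{Dec}_\ell(c)$ by $0$ in every $\mathsf{Export}$ query.

*Step 2: making the keys lossy.* For $-1\le j<2^n$, let $R_j$ be the circuit obtained in Step 1 with two further changes at every level $\ell>j$.

- The key $pk_\ell$ is the lossy key $(h^{x_\ell},h^{y_\ell},h^{x_\ell y_\ell+1})$.
- The $\mathsf{Init}$, $\mathsf{Gate}$ and $\mathsf{Send}$ queries of level $\ell$ use $0$ in place of $b$ and of every decrypted bit.

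Step 1 ends at $R_{2^n-1}$. We pass from $\mathcal O(R_j)$ to $\mathcal O(R_{j-1})$ in three moves.

(a) The circuit $R_j$ never calls $\mathrm{Dec}_j$, so it uses $F_J(j)$ only through $pk_j$. Puncture $J$ at $j$ and hardwire $pk_j$. No output distribution changes, so Lemma 2 applies.

(b) Replace $(x_j,y_j)$ by a uniform pair, using the security of the PRF. Change the last entry of the hardwired key from $h^{x_jy_j}$ to a uniform element and then to $h^{x_jy_j+1}$, using DDH twice. Then restore $(x_j,y_j)=F_J(j)$. The reductions need only the punctured key and the hardwired triple to build the circuit.

(c) The resulting circuit differs in behavior from $R_{j-1}$ only in the $\mathsf{Init}$, $\mathsf{Gate}$ and $\mathsf{Send}$ queries of level $j$. Since $pk_j$ is now lossy, $\mathsf{Init}$ and $\mathsf{Gate}$ return uniform pairs in both circuits. In $\mathsf{Send}$, the ciphertext $\mathrm{Enc}_{pk_j}(r)$ is uniform and independent of $r$ and of the replies. By Lemma 3, the replies have the same distribution whichever decrypted bit is used. Lemma 2 therefore takes us to $\mathcal O(R_{j-1})$.

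Each transition costs $O(2^{-3n})$, and there are $2^n$ of them. The final circuit $R_{-1}$ does not contain $b$. Hence every polynomial-size family has negligible correlation with the task.

In particular, for each constant $d$, the best circuit of size $n^d$ has correlation at most $n^{-d}$ for all large $n$. Letting $d$ grow slowly enough with $n$ gives a superpolynomial size bound with negligible correlation, as Definition 3 requires. ∎

## Appendix D. Future Directions

**Weaker Assumptions.** Some assumption is needed, since the existence of a hard task already implies $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. We do not know whether one-way functions, or a standard post-quantum assumption, would suffice.

**Uniform Instances.** The instances in Theorem 1 are indistinguishable from uniform group elements, but they are not uniform. The XOR Lemma and its dream version allow such distributions. Our results leave open the narrower statement for Boolean functions under the uniform distribution.

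**Beyond Prediction.** Folding reveals one function of the $k$ labels and does not invert the individual instances. A counterexample to the corresponding direct product conjecture for one-way functions [DJMW12], under standard assumptions, would require a further idea.
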